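# Indirect Surveys Without a Bound on the Degree Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

An indirect survey asks respondents how many of the people they know belong to a hidden population. Srivastava et al. (2024) showed that such a survey outperforms a direct one, without asking for network sizes, if the variance of these sizes is small enough. We show that their condition cannot be weakened under their moment assumptions alone. It can be removed when clusters of neighbors enter the hidden population independently, with a cluster structure that is stable over time. This model allows every degree distribution with finite mean and every level of positive correlation between neighbors. Let $\mu_D$ be the mean degree, and let $\kappa$ be the fraction of respondents who report someone, divided by the prevalence. We prove that the indirect survey is at least as accurate whenever $\mu_D\le\kappa e^{\sqrt\kappa-1}$, even if the degree variance is infinite. We also find the sharp threshold in these two parameters, $\ln\mu_D=(\pi+o(1))\sqrt\kappa$. When clusters are single people, we estimate temporal trends with no information about degrees, and with an asymptotic variance that never exceeds that of the earlier method. Exponential error bounds hold at every sample size.

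## 1 Introduction

When a characteristic is rare, most respondents to a direct survey do not have it, and many responses are needed to estimate its prevalence. Asking about acquaintances covers more people per response. The difficulty is that respondents know very different numbers of people, so a large answer may reflect a high prevalence or a large personal network.

Srivastava et al. (2024) compared the two kinds of survey when network sizes are not collected. Let $f_t$ be the prevalence at time $t$, and let $\bar X_t$ and $\bar Y_t$ be the means of $n$ indirect and $n$ direct responses. Let $\mu_D$ and $\sigma_D^2$ be the mean and variance of the degree, and let $\phi_t f_t$ be the probability that two neighbors of a respondent are both hidden. Their main result, Theorem 2, assumes

$$\sigma_D^2\le\mu_D(\mu_D-1)(1-\phi_t)/\phi_t. \tag{1}$$

It compares error probabilities under the normal approximation. For $\hat f_t=\bar X_t/\mu_D$, it gives

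$$P(|\hat f_t-f_t|>\lambda)\le P(|\bar Y_t-f_t|>\lambda)+o(1)\quad\text{uniformly in }\lambda>0, \tag{2}$$

as $n\to\infty$. A few hubs are enough to violate (1). For a power law with exponent between 2 and 3 and independent neighbors, it fails at every prevalence.

We aim (i) to determine how much degree heterogeneity an indirect survey can really tolerate, and (ii) to obtain this tolerance for trends without any degree data. The main idea is to replace an answer $k$ by the harmonic number $1+\frac12+\dots+\frac1k$. The mean of the transformed answer remains sensitive to the prevalence, while its variance is controlled by the logarithm of the mean degree.

### 1.1 Related Work

**NSUM and social sampling.** Network Scale-Up Methods (NSUM) normalize counts by reported or estimated degrees (Laga, Bao, and Niu 2021). Díaz-Aranda et al. (2025) proved exponential error bounds for the two standard NSUM estimators on random networks, including scale-free ones. Their respondents report their exact degrees. Neighborhood polling also uses degrees or neighborhood fractions (Dasgupta, Kumar, and Sivakumar 2012; Nettasinghe and Krishnamurthy 2021). For counts alone, we know of no improvement on (1).

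**Robust means.** One could replace $\bar X_t$ by a robust mean estimator (Catoni 2012; Lee and Valiant 2021; van Parys and Zwart 2026). The resulting guarantees of order $n^{-1/2}$ still scale with the standard deviation of a response. For general distributions of infinite variance, that order is unattainable (Devroye et al. 2016).

**Tools.** We use Russo's (1981) derivative formula and Huber's (1964) variational description of Fisher information. Harmonic numbers serve as a discrete logarithm in Poisson estimation (Hudson 1978). Our extremal example adapts the squared-cosine density that minimizes Fisher information on an interval (Bickel 1981). Our trend result parallels adaptation in the two-sample location problem (Stein 1956), with binomial thinning (see Harremoës, Johnson, and Kontoyiannis 2010) in place of translation. The use of a pilot sample follows Bickel (1982).

### 1.2 Contributions

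- We show that weakening (1) requires an assumption beyond the moment model of Srivastava et al. (Proposition 1).
- Under one such assumption, we give the exact criterion for an indirect survey to match a direct one. It follows from (1), and also from a new condition that involves no variance (Theorem 1).
- We determine the asymptotically sharp form of the new condition, including its constant (Theorem 2).
- For single-person clusters, we estimate trends without knowing anything about the degree distribution (Theorem 3).
- We prove error bounds that need no normal approximation (Theorem 4).

All proofs are in the Supplementary Material.

## 2 Methodology

### 2.1 Latent Graph Formulation

The neighbors of a respondent in the latent graph are the people that the respondent reports on. A random respondent has degree $D$, with $0<\mu_D<\infty$, and reports the number $X_t$ of hidden neighbors. Responses are independent within and across dates. Thus we treat the population as large and neglect overlaps between sampled neighborhoods. A direct response is Bernoulli with mean $f_t$.

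The model of Srivastava et al. specifies two conditional moments:

$$\mathbb E(X_t\mid D)=f_tD,\qquad \mathbb E(X_t(X_t-1)\mid D)=\phi_tf_tD(D-1). \tag{3}$$

Under (3), condition (1) is equivalent to $\operatorname{Var}(X_t)\le\mu_D^2f_t(1-f_t)$. We call an asymptotic variance *optimal* if it attains the local asymptotic minimax bound, which is recalled in the Supplementary Material.

**Proposition 1.** *Suppose that (3) holds, that the largest degree is $M$ with $2\le M<\infty$, and that given $D=d$ every answer in $\{0,\dots,d\}$ has positive probability. Then every distribution on $\{0,\dots,M\}$ close enough to that of $X_t$ arises from a model that satisfies (3) with the same degree distribution. Consequently, if only (3) is assumed, $\bar X_t/\mu_D$ is optimal even when the degree distribution is known.*

So ***any improvement of (1) must use how the distribution of responses changes with prevalence***. We use the following model.

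**Assumption 1.** *The neighbors of a respondent who are at risk form $K\ge0$ disjoint clusters, of sizes $C_1,\dots,C_K\ge1$. The joint law of $(K,C_1,\dots,C_K)$ does not depend on $t$, and $\mathbb E\sum_jC_j=\mu_Df_*$ for a constant $f_*\le1$. At time $t$, each cluster is hidden independently with probability $f_t/f_*\in(0,1)$, and $X_t$ is the total size of the hidden clusters.*

We call this joint law, together with $f_*$, the *exposure law*. The following examples satisfy both Assumption 1 and (3), for any degree distribution.

1. *Independent neighbors.* Take $f_*=1$, $K=D$ and $C_j=1$. Then $\phi_t=f_t$, as in the numerical illustrations and simulations of Srivastava et al.
2. *Unequal risks.* A respondent has a risk factor $W\in[0,1/f_*]$ of mean one, independent of $D$. Each neighbor is independently at risk with probability $Wf_*$, and $C_j=1$. Then $\phi_t=f_t\mathbb EW^2$.
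3. *Shared status.* Take $f_*=1$. With probability $\beta$ the whole neighborhood is one cluster, and otherwise the neighbors are independent. Then $\phi_t=\beta+(1-\beta)f_t$, which can be any value in $[f_t,1]$.

**Definition 1.** *Let $q_t=P(X_t>0)$. The reach of the survey is $\kappa_t=q_t/f_t$. The mean positive response is $B_t=\mathbb E(X_t\mid X_t>0)=\mu_D/\kappa_t\ge1$.*

For independent neighbors, $\kappa_t=\mathbb E[1-(1-f_t)^D]/f_t$. This is within a constant factor of the capped mean degree $\mathbb E\min\{D,1/f_t\}$.

#### Comparison Against Direct Reporting

Let $p_k=P(X_t=k)$, and let a dot denote differentiation with respect to $\ln f_t$, with the exposure law fixed. The Fisher information of an indirect response about $\ln f_t$ is

$$I_t=\sum_{k:\,p_k>0}\dot p_k^{\,2}/p_k .$$

For a direct response it is $f_t/(1-f_t)$. For a bounded function $h$, write $\ell(h)$ for the derivative of $\mathbb Eh(X_t)$ with respect to $\ln f_t$. Let $\nabla h(k)=h(k)-h(k-1)$, with $\nabla h(0)=0$.

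**Lemma 1.** *If $h$ is bounded and concave on $\{0,1,\dots\}$, then $\ell(h)\ge\mathbb E[X_t\nabla h(X_t)]$. If all clusters have size one, equality holds for every bounded $h$.*

Let $H(k)=\sum_{j=1}^k1/j$, with $H(0)=0$. Since $k\nabla H(k)=1$ for $k\ge1$, the mean of $H(X_t)$ grows at rate at least $q_t$, whatever the degrees and cluster sizes are.

**Lemma 2.** *We have $1/I_t\le\operatorname{Var}(X_t)/(\mu_Df_t)^2$, and*

$$\frac1{I_t}\le\frac{\mathbb EH(X_t)^2}{q_t^2}-1\le\frac{(1+\ln B_t)^2}{q_t}-1. \tag{4}$$

*If all clusters have size one, the first bound is strict unless $X_t$ is binomial, Poisson or negative binomial.*

**Theorem 1.** *Under Assumption 1, there is an estimator $\hat f_t$, computed from the counts and the exposure law, such that*

$$\sqrt n(\hat f_t-f_t)\to\mathcal N(0,f_t^2/I_t)$$

*in distribution. This variance is optimal. The estimator satisfies (2) if and only if $I_t\ge f_t/(1-f_t)$. In particular, it satisfies (2) if (1) and (3) hold. Regardless of $\sigma_D^2$ and $\phi_t$, it also satisfies (2) if*

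$$\mu_D\le\kappa_t\,e^{\sqrt{\kappa_t}-1}. \tag{5}$$

Thus ***a reach of order $\ln^2\mu_D$ is enough, even if the degree variance is infinite***. The exposure law takes the calibrating role that $\mu_D$ has in $\bar X_t/\mu_D$. Section 2.2 dispenses with it for trends.

To state the sharp form of (5), define $\gamma(q)>0$ for $0<q<1$ by

$$\gamma(q)^2=\max_{0\le\alpha<\pi/2}(\pi+2\alpha)^2\Big(1-\frac{1-q}{q}\tan^2\alpha\Big).$$

This function is nondecreasing. It tends to $\pi$ as $q\to0$ and to $2\pi$ as $q\to1$.

**Theorem 2.** *Let $0<\varepsilon<1$.*

*(a) There is $\kappa_0$, depending only on $\varepsilon$, such that under Assumption 1,*

$$\kappa_t\ge\kappa_0\ \text{ and }\ \ln\mu_D\le(\gamma(q_t)-\varepsilon)\sqrt{\kappa_t}\quad\Longrightarrow\quad I_t>\frac{f_t}{1-f_t}.$$

*(b) For every $q\in(0,1)$ and all sufficiently large $\kappa$, there is a model with independent neighbors, $D\ge1$, $q_t=q$ and $\kappa_t=\kappa$, in which*

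$$\ln\mu_D\le(\gamma(q)+\varepsilon)\sqrt\kappa\quad\text{and}\quad I_t<\frac{f_t}{1-f_t}.$$

In the models of part (b), the direct survey is better than the optimal use of the indirect one. In terms of mean degree and reach alone, ***the threshold is $\ln\mu_D=(\pi+o(1))\sqrt{\kappa_t}$, and the constant $\pi$ cannot be increased***.

### 2.2 Leveraging Thinning

Now suppose that the exposure law is unknown. We collect $n$ responses at each of two dates $s,t$ and estimate the trend $\rho=f_t/f_s$. For the analysis we label the dates so that $\rho\le1$. The estimators do not need to know this order.

The ratio $\bar X_t/\bar X_s$ and the direct ratio $\bar Y_t/\bar Y_s$ estimate $\ln\rho$ with asymptotic variances $V_{\rm mean}/n$ and $V_{\rm dir}/n$, where

$$V_{\rm mean}=\frac{\operatorname{Var}(X_s)}{(\mu_Df_s)^2}+\frac{\operatorname{Var}(X_t)}{(\mu_Df_t)^2},\qquad V_{\rm dir}=\frac1{f_s}+\frac1{f_t}-2 .$$

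We allow $V_{\rm mean}=\infty$.

If all clusters have size one, then $X_t$ has the law of $\mathrm{Bin}(X_s,\rho)$. We can therefore thin one sample until it matches the other. Write $T_rh(x)=\mathbb Eh(\mathrm{Bin}(x,r))$, and define

$$V=\inf_h\frac{\operatorname{Var}h(X_t)+\operatorname{Var}T_\rho h(X_s)}{\ell(h)^2},$$

where $h$ ranges over eventually constant functions with $\ell(h)\neq0$.

**Theorem 3.** *Suppose that Assumption 1 holds with clusters of size one. There is an estimator $\hat\rho$, computed from the counts alone, such that $\sqrt n\ln(\hat\rho/\rho)\to\mathcal N(0,V)$. Moreover:*

*(a) $V\le\min\{V_{\rm mean},\,2/I_t\}$.*

*(b) $V\le V_{\rm dir}$ whenever $(1+\ln B_t)^2\le\kappa_t(1+\rho)/2$.*

*(c) If $f_s=f_t$, then $V=2/I_t$, which is optimal even when the exposure law is known. For any $\rho$, $V$ is optimal for an unknown exposure law if the support of $K$ is $\{0,\dots,M\}$ or $\{0,1,\dots\}$.*

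So ***for measuring small changes, nothing is lost by not knowing the degrees***. The criterion of Theorem 1 and the threshold of Theorem 2 apply to this task unchanged.

#### Results for Every Sample Size

The harmonic transform gives simple estimators with no tuning parameters. Let $X(x)$ denote a response at prevalence $x\in[0,f_*]$, and let $\bar H_t=\frac1n\sum_iH(X_{t,i})$.

For the prevalence, let $\tilde f_t$ be the smallest $x$ with $\mathbb EH(X(x))\ge\bar H_t$, or $f_*$ if there is none. For the trend, let $\tilde\rho=\inf\{r>0:\Psi(r)\ge0\}$, where $\Psi$ is the nondecreasing function

$$\Psi(r)=\frac1n\sum_{i=1}^n\Big(T_{\min\{r,1\}}H(X_{s,i})-T_{\min\{1/r,1\}}H(X_{t,i})\Big).$$

**Theorem 4.** *Under Assumption 1, let $n\ge1$ and $0<\lambda\le1/2$, and put*

$$\delta=\exp\Big(-\frac{n\kappa_tf_t\lambda^2}{5(2+\ln B_t)^2}\Big).$$

*(a) With probability at least $1-2\delta$, we have $1-\lambda\le\tilde f_t/f_t\le1/(1-\lambda)$.*

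*(b) If all clusters have size one, the same holds for $\tilde\rho/\rho$.*

*(c) For arbitrary clusters, if $f_t\le(1-\lambda)f_s$, then $P(\bar H_t\ge\bar H_s)\le\delta$.*

*(d) If $\kappa_t\ge160(2+\ln B_t)^2$, then for all $\xi$ with $(nf_t)^{-1/2}\le\xi\le1$,*

$$P(|\tilde f_t-f_t|>\xi f_t)\le P(|\bar Y_t-f_t|>\xi f_t).$$

Part (c) shows that ***the direction of a trend can be detected with no knowledge of degrees or clusters***. Part (d) removes the $o(1)$ from (2) in the stated range of errors, under a condition of the same order as (5).

## 3 Results and Analysis

We evaluate the bounds analytically for two families with independent neighbors.

### 3.1 Scale-Free Networks

Let $P(D=d)\propto d^{-\nu}$ for $d\ge1$, with $2<\nu\le3$. Then $\sigma_D^2=\infty$, so (1) never holds. As $f_t\to0$, monotone convergence gives $\kappa_t\to\mu_D>1$. Hence (5) holds at all sufficiently small prevalences.

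Moreover, (4) gives $I_t\ge(1-o(1))\mu_Df_t$. A response that also revealed the degree would carry information $\mu_Df_t/(1-f_t)$. For a rare population, the count alone therefore carries almost all of it.

### 3.2 A Truncated Power Law

The simulations of Srivastava et al. use a truncated power law of exponent 2. Let $P(D=d)=c/d^2$ for $1\le d\le M$, with $M\ge50$, so that $6/\pi^2\le c\le0.62$. Write $f=f_t$. For $k\ge2$,

$$p_k\le c\sum_{d\ge k}\frac1{d(d-1)}\binom dkf^k(1-f)^{d-k}=\frac{cf}{k(k-1)}.$$

Since $H(j)^2-H(j-1)^2\le2H(j)/j$, exchanging sums gives

$$\mathbb EH(X_t)^2\le q_t+cf\sum_{j\ge2}\frac{2H(j)}{j(j-1)}=f(\kappa_t+4c).$$

By (4), the indirect survey is at least as accurate if $\kappa_t^2\ge\kappa_t+4c$. Also,

$$\sum_{d\ge1}\frac{1-(1-f)^d}{d^2}=\int_0^f\frac{\ln(1/x)}{1-x}\,dx\ge f\Big(1+\ln\frac1f\Big),$$

so $\kappa_t\ge c\,(1+\ln(1/f)-1/(Mf))$. The reach decreases with $f$, so $\kappa_t\ge2.18$ for all $f\le0.05$, which suffices.

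Thus (2) holds for **every $f\le0.05$ and every $M\ge50$**. At $f=0.05$, condition (1) already fails for $M=500$.

| Prevalence | $\bar X_t/\mu_D$ | Direct survey | Theorem 1 |
|---|---|---|---|
| 0.05 | ≈ 7,940 | 19 | ≤ 16 |
| 0.01 | ≈ 7,950 | 99 | ≤ 50 |
| 0.001 | ≈ 8,050 | 999 | ≤ 313 |

*Table 1: Asymptotic variance of $\sqrt n$ times the relative error, for $M=10^6$.*

## 4 Discussion

**Survey Design.** Condition (5) can be written as $f_t\le q_t/(1+\ln B_t)^2$. Both $q_t$ and $B_t$ can be estimated from the indirect responses, so an upper bound on prevalence is the only outside information needed to check it. The condition favors questions that many respondents answer with a positive number.

**Incomplete Reporting.** Suppose that a respondent notices each hidden cluster independently, with a personal probability that is constant over time. This only changes the exposure law and scales the mean response by a constant. The trend estimators remain valid, with $q_t$ and $B_t$ computed from the reported counts.

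**Limitations.** Assumption 1 fixes the whole exposure law over time, whereas Srivastava et al. fix only the mean degree. Estimating the prevalence itself uses that law, and Theorem 3 requires clusters of size one. Proposition 1 shows that some additional structure is necessary, but not that ours is the weakest possible. We have not tested the estimators on survey data.

## 5 Conclusions

The degree variance condition is exact when only two moments of the responses are modeled. With a stable exposure law, an indirect survey matches a direct one for mean degrees up to $\exp((\pi-o(1))\sqrt\kappa)$, whatever the variance, and this exponent is sharp. For single-person clusters, matching two samples by thinning carries the gain over to trends without any degree data.

## References

Bickel, P. J. 1981. Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.* 9.

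Bickel, P. J. 1982. On adaptive estimation. *Ann. Statist.* 10.

Catoni, O. 2012. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* 48.

Dasgupta, A.; Kumar, R.; and Sivakumar, D. 2012. Social sampling. *KDD*.

Devroye, L.; Lerasle, M.; Lugosi, G.; and Oliveira, R. I. 2016. Sub-Gaussian mean estimators. *Ann. Statist.* 44.

Díaz-Aranda, S.; Ramírez, J. M.; Daga, M.; Champati, J. P.; Aguilar, J.; Lillo, R. E.; and Fernández Anta, A. 2025. Error bounds for the network scale-up method. *KDD*. arXiv:2407.10640.

Harremoës, P.; Johnson, O.; and Kontoyiannis, I. 2010. Thinning, entropy, and the law of thin numbers. *IEEE Trans. Inf. Theory* 56.

Huber, P. J. 1964. Robust estimation of a location parameter. *Ann. Math. Statist.* 35.

Hudson, H. M. 1978. A natural identity for exponential families with applications in multiparameter estimation. *Ann. Statist.* 6.

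Laga, I.; Bao, L.; and Niu, X. 2021. Thirty years of the network scale-up method. *J. Amer. Statist. Assoc.* 116.

Le Cam, L.; and Yang, G. L. 1988. On the preservation of local asymptotic normality under information loss. *Ann. Statist.* 16.

Lee, J. C. H.; and Valiant, P. 2021. Optimal sub-Gaussian mean estimation in $\mathbb R$. *FOCS*. arXiv:2011.08384.

Nettasinghe, B.; and Krishnamurthy, V. 2021. "What do your friends think?": Efficient polling methods for networks using friendship paradox. *IEEE Trans. Knowl. Data Eng.* 33.

Russo, L. 1981. On the critical percolation probabilities. *Z. Wahrsch. Verw. Gebiete* 56.

Slud, E. V. 1977. Distribution inequalities for the binomial law. *Ann. Probab.* 5.

Srivastava, A.; Ramírez, J. M.; Díaz-Aranda, S.; Aguilar, J.; Ortega, A.; Fernández Anta, A.; and Lillo, R. E. 2024. Nowcasting temporal trends using indirect surveys. *AAAI*. arXiv:2307.06643.

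Stein, C. 1956. Efficient nonparametric testing and estimation. *Proc. Third Berkeley Symp.*

Sundt, B.; and Jewell, W. S. 1981. Further results on recursive evaluation of compound distributions. *ASTIN Bull.* 12.

van der Vaart, A. W. 1998. *Asymptotic Statistics*. Cambridge University Press.

van Parys, B. P. G.; and Zwart, B. 2026. Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899.

# Supplementary Material

## A Proofs

We omit the index $t$ when only one date is involved. We use three standard facts about one-parameter families.

- **(F1)** If the square root of the density is continuously differentiable in the parameter, and the Fisher information is finite and continuous, then the family is differentiable in quadratic mean (van der Vaart 1998, Lemma 7.6).
- **(F2)** A function of the observation inherits this property. Its score is the conditional expectation of the original score (Le Cam and Yang 1988).
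- **(F3)** If the family is differentiable in quadratic mean at $\theta$ with information $I>0$, then all estimators $\hat\theta_n$ and all $z>0$ satisfy
$$\sup_{b>0}\liminf_{n\to\infty}\sup_{|\theta'-\theta|\le b/\sqrt n}P_{\theta'}\big(\sqrt n\,|\hat\theta_n-\theta'|>z\big)\ge P\big(|\mathcal N(0,1/I)|>z\big)$$
(van der Vaart 1998, Theorem 8.11).

An asymptotic variance is optimal if it equals the bound $1/I$ in (F3), or the supremum of these bounds over one-parameter submodels.

**Proof of Proposition 1.** Let $X'$ have a distribution on $\{0,\dots,M\}$ close to that of $X$. Define $f'$ and $\phi'$ by

$$f'=\frac{\mathbb EX'}{\mu_D},\qquad \phi'f'=\frac{\mathbb E[X'(X'-1)]}{\mathbb E[D(D-1)]}.$$

For each degree $2\le d<M$, adjust the conditional probabilities of the answers $0,1,2$ so that the total mass is one and (3) holds with $f',\phi'$. This is a nonsingular triangular linear system. For $d=1$, adjust the answers $0,1$. For $d=0$, change nothing.

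Define the conditional distribution at $d=M$ by requiring the overall distribution to be that of $X'$. By subtraction, it has mass one and satisfies (3). All adjustments tend to zero as the law of $X'$ tends to that of $X$, so the probabilities stay positive. Given the degree and the count, choose the hidden neighbors uniformly. Each neighbor is then hidden with probability $f'$, and each pair with probability $\phi'f'$.

In particular, the model contains the family $p_k(v)\propto p_ke^{vk}$ for small $|v|$. Its information about the prevalence at $v=0$ is $\mu_D^2/\operatorname{Var}(X)$. By (F3), $\bar X/\mu_D$ is optimal. ∎

**Proof of Lemma 1.** Condition on the clusters. Let $S$ be the set of hidden clusters, and put $a=f/f_*$. For any function $F$ of $S$, differentiating in one cluster at a time gives

$$a\frac{d}{da}\mathbb EF(S)=\mathbb E\,\mathcal AF(S),\qquad \mathcal AF(S)=\sum_{j\in S}\big(F(S)-F(S\setminus\{j\})\big). \tag{6}$$

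Take $F(S)=h(\sum_{j\in S}C_j)$. Since $|\mathcal AF|\le2K\sup|h|$ and $\mathbb EK\le\mu_D$, we may average over the clusters to obtain

$$\ell(h)=\mathbb E\sum_{j\in S}\big(h(X)-h(X-C_j)\big).$$

If $h$ is concave, each term is at least $C_j\nabla h(X)$. If $C_j=1$, it equals $\nabla h(X)$ for any $h$. Both claims follow from $\sum_{j\in S}C_j=X$. ∎

**Proof of Lemma 2.** If the clusters and $S$ were observed, the score for $\ln f$ would be $(|S|-aK)/(1-a)$, with information $a\,\mathbb EK/(1-a)<\infty$. By (F1) and (F2), the law of $X$ is differentiable in quadratic mean. Its score $\eta(k)=\dot p_k/p_k$ satisfies $\mathbb E\eta(X)=0$, $\mathbb E\eta(X)^2=I<\infty$, and $\ell(h)=\mathbb E[h(X)\eta(X)]$. Therefore, for bounded $h$,

$$\ell(h)^2\le I\operatorname{Var}h(X),\qquad I\ge2\ell(h)-\mathbb Eh(X)^2. \tag{7}$$

For $h(k)=\min\{k,M\}$, Lemma 1 gives $\ell(h)\ge\mathbb E[X;X\le M]$. Letting $M\to\infty$ in (7) proves the first bound.

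For $k\ge1$ we have $H(k)\le1+\ln k$, and $(1+\ln x)^2$ is concave on $[1,\infty)$. Jensen's inequality, conditional on $X>0$, gives

$$\mathbb EH(X)^2\le q(1+\ln B)^2. \tag{8}$$

For $h(k)=H(\min\{k,M\})$, Lemma 1 gives $\ell(h)\ge P(1\le X\le M)$. Letting $M\to\infty$ yields $q^2\le I\operatorname{Var}H(X)$. Together with $\mathbb EH(X)\ge q$ and (8), this proves (4), and in particular $I>0$.

If all clusters have size one, Lemma 1 gives $\dot p_k=kp_k-(k+1)p_{k+1}$. Equality in the first bound requires $\operatorname{Var}(X)<\infty$. In that case $\mathbb E[X\eta(X)]=\mathbb EX$, so equality in Cauchy–Schwarz forces $\eta$ to be affine. Hence $(k+1)p_{k+1}=(u+vk)p_k$ for constants $u,v$. The only nondegenerate distributions that satisfy this recurrence are the three listed (Sundt and Jewell 1981). ∎

**The estimators for Theorems 1 and 3.** One construction serves both problems. It uses Theorem 4(a,b), whose proof below does not depend on Theorems 1–3.

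For the prevalence, an observation is a response $X$, the target is $\theta_0=\ln f$, and we define

$$R_{h,\theta}=h(X)-\mathbb Eh(X(e^\theta)),\qquad\theta\le\ln f_*.$$

For the trend, an observation is an independent pair $(X_s,X_t)$, the target is $\theta_0=\ln\rho$, and we define

$$R_{h,\theta}=h(X_t)-T_{e^\theta}h(X_s),\qquad\theta\le0.$$

In both cases $\mathbb ER_{h,\theta_0}=0$ and $-\mathbb E\,\partial_\theta R_{h,\theta_0}=\ell(h)$.

Put $m=\lceil n^{3/4}\rceil$ and $J=\lceil\ln n\rceil$. Let $\mathcal F_J$ be the set of functions that are constant on $\{J,J+1,\dots\}$ and bounded by $J$ in absolute value.

1. From the first $m$ observations, compute $\tilde\theta=\ln\tilde f$ or $\tilde\theta=\ln\tilde\rho$. In the trend problem, if $\tilde\theta>0$, exchange the dates and negate $\tilde\theta$, and negate the final estimate.
2. On these observations, let $\hat\ell(h)$ be the mean of $-\partial_\theta R_{h,\tilde\theta}$, and let $\hat N(h)$ be the mean of $R_{h,\tilde\theta}^2$. Choose $\hat h\in\mathcal F_J$ to maximize the concave quadratic function $2\hat\ell-\hat N$.
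3. Let $\bar R$ be the mean of $R_{\hat h,\tilde\theta}$ over the other $n-m$ observations. Return $\hat\theta=\tilde\theta+\bar R/\hat\ell(\hat h)$.

If a step is undefined, return zero. This happens with probability tending to zero.

**Lemma 3.** *Let $N(h)=\mathbb ER_{h,\theta_0}^2$, and let $Q$ be the supremum of $\ell(h)^2/N(h)$ over eventually constant $h$ with $N(h)>0$. If $0<Q<\infty$, then $\sqrt n(\hat\theta-\theta_0)\to\mathcal N(0,1/Q)$.*

*Proof.* Theorem 4 gives $\tilde\theta-\theta_0=O_P(m^{-1/2})$. If $f_s\ne f_t$, step 1 orders the dates correctly with probability tending to one. If $f_s=f_t$, the argument below applies to both orders.

For $h\in\mathcal F_J$, the function $F$ in (6) is constant on sets of size at least $J$. Thus $\mathcal AF$ vanishes on sets larger than $J$, and $\mathcal A^2F$ vanishes on sets larger than $J+1$. It follows that

$$|R_{h,\theta}|\le2J,\qquad|\partial_\theta R_{h,\theta}|\le2J^2,\qquad|\partial_\theta^2R_{h,\theta}|\le8J^3. \tag{9}$$

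Expand $h$ in the indicators of $\{0\},\dots,\{J-1\}$ and $\{J,J+1,\dots\}$. Then $R_{h,\theta_0}^2$ is a combination of $(J+1)^2$ fixed random variables bounded by one, with coefficients at most $J^2$ in absolute value. Likewise, $\partial_\theta R_{h,\theta_0}$ is a combination of $J+1$ variables bounded by $2J$, with coefficients at most $J$. A mean of $m$ independent copies of a variable bounded by one has expected absolute error at most $m^{-1/2}$. Summing these errors, and using (9) to replace $\theta_0$ by $\tilde\theta$, gives

$$\sup_{\mathcal F_J}\big(|\hat\ell-\ell|+|\hat N-N|\big)=O_P(J^4m^{-1/2}). \tag{10}$$

The sets $\mathcal F_J$ increase to the set of all eventually constant functions. By scaling, the supremum of $2\ell-N$ over that set is $Q$. So (10) implies $2\ell(\hat h)-N(\hat h)\to Q$ in probability. Since $\ell\le\sqrt{QN}$, we have

$$2\ell-N\le Q-(\sqrt N-\sqrt Q)^2.$$

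Hence $N(\hat h)$, $\ell(\hat h)$ and $\hat\ell(\hat h)$ all tend to $Q$ in probability.

Now condition on the first $m$ observations. By (9), the terms of $\bar R$ are bounded by $2J=o(\sqrt n)$, have variance $Q+o_P(1)$, and have mean

$$-\ell(\hat h)(\tilde\theta-\theta_0)+O_P(J^3/m).$$

Let $Z$ be $\bar R$ minus this mean. Lindeberg's theorem gives $\sqrt nZ\to\mathcal N(0,Q)$. Finally, by (10),

$$\hat\theta-\theta_0=\frac{Z}{\hat\ell(\hat h)}+(\tilde\theta-\theta_0)\Big(1-\frac{\ell(\hat h)}{\hat\ell(\hat h)}\Big)+O_P(J^3/m)=\frac{Z}{\hat\ell(\hat h)}+O_P(J^4/m).$$

The claim follows because $J^4/m=o(n^{-1/2})$. ∎

**Proof of Theorem 1.** For the prevalence problem, $N(h)=\operatorname{Var}h(X)$ and $\ell(h)=\mathbb E[h(X)\eta(X)]$. Eventually constant functions are dense in $L^2(p)$, so $Q=I\in(0,\infty)$. Lemma 3 gives the limit for $\hat f=e^{\hat\theta}$, and (F3) gives optimality.

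The direct estimator satisfies $\sqrt n(\bar Y-f)\to\mathcal N(0,f(1-f))$. Both limits are continuous, so the distribution functions converge uniformly. Thus (2) holds exactly when $f^2/I\le f(1-f)$.

Under (1) and (3), this follows from the first bound of Lemma 2. Condition (5) says that $(1+\ln B)^2\le\kappa$, and then (4) gives $1/I\le\kappa/q-1=(1-f)/f$. ∎

**Proof of Theorem 2(a).** Write $\gamma=\gamma(q)$ and $L=(\gamma-\varepsilon)\sqrt\kappa$. For $\kappa\ge1$ we have $B\le\mu_D\le e^L$. In this proof, $o(1)$ refers to $\kappa\to\infty$ and is uniform over $q$ and the exposure law.

Let $\alpha_*$ attain the maximum that defines $\gamma$, and put $b_*=1-\frac{1-q}q\tan^2\alpha_*$. Since $\gamma\ge\pi$, we have $1/4\le b_*\le1$. Set

$$\zeta=\frac\varepsilon8,\qquad\alpha=\max\{\alpha_*-\zeta,0\},\qquad M=\lceil Le^L\rceil,\qquad\omega=\frac{\pi/2+\alpha-\zeta}{H(M)}.$$

Then $H(M)=(1+o(1))L$ and $\omega=o(1)$. Define

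$$h(k)=\tan\big(\omega H(\min\{k,M\})-\alpha\big).$$

All the angles here lie in $[-\pi/2+\zeta,\pi/2-\zeta]$. For $1\le k\le M$, the mean value theorem gives

$$\nabla h(k)=\frac\omega k\sec^2y_k,\qquad \omega H(k-1)-\alpha\le y_k\le\omega H(k)-\alpha .$$

On our range of angles, the derivative of $\ln\sec^2$ is at most $2\cot\zeta$ in absolute value. Also $|y_{k+1}-y_k|\le2\omega/k$. So for $1\le k<M$,

$$\ln\frac{\nabla h(k+1)}{\nabla h(k)}\le\frac{4\omega\cot\zeta}k-\ln\Big(1+\frac1k\Big)\le0$$

once $4\omega\cot\zeta\le\ln2$. The increments vanish after $M$, so $h$ is concave.

The derivative of $\sec^2$ is at most $c_\zeta=2/\sin^3\zeta$ in absolute value. Hence

$$k\nabla h(k)\ge\omega\big(1+h(k)^2-c_\zeta\omega\big),\qquad1\le k\le M.$$

Apply Lemma 1 and the second inequality of (7) to $2\omega h$. The terms $h(k)^2$ with $1\le k\le M$ cancel, leaving

$$I\ge4\omega^2\Big((1-c_\zeta\omega)P(1\le X\le M)-P(X>M)\cot^2\zeta-(1-q)\tan^2\alpha\Big).$$

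Markov's inequality gives $P(X>M)\le qB/M\le q/L$. Since $\alpha\le\alpha_*$, we obtain $I\ge4\omega^2q\,(b_*-o(1))$. Therefore

$$L\sqrt{I/q}\ge(\pi+2\alpha_*-4\zeta)\sqrt{b_*}-o(1)\ge\gamma-\varepsilon/2-o(1).$$

As $q=\kappa f$ and $\gamma\le2\pi$,

$$\sqrt{I/f}\ge\frac{\gamma-\varepsilon/2-o(1)}{\gamma-\varepsilon}\ge1+\frac\varepsilon{4\pi}-o(1).$$

Finally, $f\le1/\kappa=o(1)$, so $I>f/(1-f)$ for large $\kappa$. ∎

**Proof of Theorem 2(b).** We first construct a density for the rescaled logarithm of the degree. For $0<\alpha<\pi/2$ and $\omega=\pi/2+\alpha$, let

$$u(y)=\begin{cases}b\cos^2\alpha\;e^{2\omega y\tan\alpha},&y<0,\\ b\cos^2(\omega y-\alpha),&0\le y\le1,\\0,&y>1.\end{cases}$$

This function is continuously differentiable. Its masses on $y<0$ and $y>0$ are

$$\frac{b\cos^2\alpha}{2\omega\tan\alpha}\qquad\text{and}\qquad b\Big(\frac12+\frac{\sin2\alpha}{4\omega}\Big).$$

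Their ratio runs continuously from $\infty$ to $0$ as $\alpha$ runs over $(0,\pi/2)$. Choose $\alpha$ and $b$ so that the masses are $1-q$ and $q$. Then $(1-q)\tan^2\alpha=b\sin2\alpha/(4\omega)$, so $q-(1-q)\tan^2\alpha=b/2$. It follows that

$$\int\frac{u'^2}u=4\omega^2\Big((1-q)\tan^2\alpha+\frac b2-\frac{b\sin2\alpha}{4\omega}\Big)=4\omega^2\big(q-(1-q)\tan^2\alpha\big)\le q\gamma^2. \tag{11}$$

*The degree distribution.* Put $f=q/\kappa$ and $L=(\gamma+\varepsilon/2)\sqrt\kappa$, and let $\kappa\to\infty$. Let $U$ have density $u$, and let $Z=L(U-\beta)$ for a shift $\beta$. Given $Z$, let $D=1+\mathrm{Poisson}(e^Z/f)$. Then $X$ is the sum of a Bernoulli($f$) variable and an independent variable $X'$, which given $Z$ is $\mathrm{Poisson}(e^Z)$.

As a function of $\beta$, the probability $P(X>0)$ decreases continuously from $1$ to $f$. Choose $\beta$ so that it equals $q$. The reach is then exactly $\kappa$. For each fixed shift $\beta'$, this probability tends to $P(U>\beta')$ as $\kappa\to\infty$. Since $P(U>0)=q$ and $u$ is positive near zero, $\beta\to0$. Consequently

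$$\ln\mu_D\le\ln\big(1+e^{L(1-\beta)}/f\big)=(1+o(1))L\le(\gamma+\varepsilon)\sqrt\kappa .$$

Write $g_k=P(X'=k)$, with $g_{-1}=0$. We also have $g_1\ge e^{1-e}P(0\le Z\le1)$, so $1/g_1=O(L)$.

*The information.* With the degree distribution fixed, multiplying the prevalence by $e^v$ replaces $Z$ by $Z+v$ in the law of $X'$. Let $u_Z$ be the density of $Z$, and let $P_k(x)=e^{-x}x^k/k!$. Then $\dot g_k=-\int u_Z'(z)P_k(e^z)\,dz$. By Cauchy–Schwarz and (11),

$$\sum_k\frac{\dot g_k^2}{g_k}\le\int\frac{u_Z'^2}{u_Z}\le\frac{q\gamma^2}{L^2}.$$

We have $p_k=(1-f)g_k+fg_{k-1}$, so

$$\dot p_k=\big[(1-f)\dot g_k+f\dot g_{k-1}\big]+f(g_{k-1}-g_k).$$

Use the norm $\|v\|^2=\sum_kv_k^2/p_k$. By Cauchy–Schwarz, the term in brackets has squared norm at most $\sum_k\dot g_k^2/g_k$.

For the other term, Cauchy–Schwarz over $Z$ gives

$$\sum_{k\ge2}\frac{g_{k-1}^2}{g_k}\le\sup_{x>0}\sum_{k\ge2}\frac{P_{k-1}(x)^2}{P_k(x)}=\sup_{x>0}\frac{x+1-e^{-x}}x\le2 .$$

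Since $p_k\ge(1-f)g_k$ and $(g_{k-1}-g_k)^2\le g_{k-1}^2+g_k^2$, that term has squared norm at most

$$\frac{f^2}{1-f}\Big(3+\frac1{g_1}\Big)=O(f^2L).$$

The triangle inequality now gives

$$\sqrt{I/f}\le\frac{\gamma\sqrt\kappa}L+O(\sqrt{fL})=\frac\gamma{\gamma+\varepsilon/2}+o(1).$$

Thus $I<f<f/(1-f)$ for large $\kappa$. ∎

**Proof of Theorem 3.** For the trend problem, independence of the dates gives

$$N(h)=\operatorname{Var}h(X_t)+\operatorname{Var}T_\rho h(X_s),$$

so $Q=1/V$. To compare the two variances, couple $K$, $X_s$ and $X_t$ by successive thinning. In this coupling $T_\rho h(X_s)=\mathbb E(h(X_t)\mid X_s)$, so the second variance is at most the first. Hence $I_t/2\le Q\le I_t$, and Lemma 3 gives the limit for $\hat\rho=e^{\hat\theta}$.

(a) We have just shown $V\le2/I_t$. If $V_{\rm mean}<\infty$, take $h(k)=\min\{k,M\}$ and let $M\to\infty$. Then $h(X_t)\to X_t$ and $T_\rho h(X_s)\to\rho X_s$ in $L^2$, and $\ell(h)\to\mu_Df_t$. Thus $V\le V_{\rm mean}$.

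(b) By (a) and (4),

$$V\le\frac{2(1+\ln B_t)^2}{\kappa_tf_t}-2\le\frac{1+\rho}{f_t}-2=V_{\rm dir}.$$

(c) If $\rho=1$, then $T_\rho$ is the identity and $V=2/I_t$. Fix the exposure law and consider prevalences $f_te^{v/2}$ and $f_se^{-v/2}$. This submodel has $\ln\rho=v$ and information $I_t/2$. Optimality follows from (F3).

For general $\rho$, regard $T=T_\rho$ as a contraction from centered square-integrable functions of $X_t$ to those of $X_s$. Its adjoint $T^*$ is conditional expectation given $X_t$ in the coupling above. Let $\eta$ be the score of $X_t$, and put $h_*=(\mathrm{Id}+T^*T)^{-1}\eta$. Then

$$Q=\sup_h\big(2\langle h,\eta\rangle-\|h\|^2-\|Th\|^2\big)=\|h_*\|^2+\|Th_*\|^2 .$$

For a bounded centered function $g$, multiply the law of $K$ by $1-vg(K)$ and multiply $\rho$ by $e^v$, keeping the thinning probability at date $s$ fixed. Put $w=\mathbb E(g(K)\mid X_s)$. By (F1) and (F2), the two dates have scores $-w$ and $\eta-T^*w$. The information is therefore

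$$\|w\|^2+\|\eta-T^*w\|^2,$$

which equals $Q$ at $w=Th_*$.

It remains to show that the attainable $w$ are dense. A centered function $\psi$ orthogonal to all of them satisfies $\mathbb E(\psi(X_s)\mid K=k)=0$ for every $k$ in the support of $K$. Taking $k=0,1,2,\dots$ in turn gives $\psi(0)=\psi(1)=\dots=0$. So the information comes arbitrarily close to $Q$, and (F3) completes the proof. ∎

**Proof of Theorem 4.** For $0<x\le f_*$, put

$$q(x)=P(X(x)>0)=1-\mathbb E(1-x/f_*)^K,\qquad B(x)=\mu_Dx/q(x).$$

The function $q$ is increasing and concave with $q(0)=0$, so $B$ is nondecreasing. Write $f=f_t$ and $\Lambda=2+\ln B(f)$. All four parts follow from one inequality.

*Claim.* Let $w'=(1-\lambda)w\le f\le w\le f_*$. Let $A$ and $A'$ be independent, and distributed as conditional expectations of $H(X(w))$ and $H(X(w'))$ with respect to any $\sigma$-fields. Then the means of $n$ independent copies satisfy $P(\bar A\le\bar A')\le\delta$.

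To prove it, apply the argument of Lemma 1 to $H$, conditionally on the clusters, and integrate over the prevalence. Concavity of $q$ gives

$$\mathbb EA-\mathbb EA'\ge\int_{w'}^w\frac{q(x)}x\,dx\ge\lambda q(w). \tag{12}$$

Put $\tau=\lambda/(2\Lambda^2)$, so that $\tau\le1/16$ and $\tau\Lambda\le1/8$. Since $f\le w\le2f$, we have $B(w)\le2B(f)$. Jensen's inequality and (8) give $\mathbb EA^2\le q(w)\Lambda^2$. As $A\ge0$,

$$\ln\mathbb Ee^{-\tau A}\le-\tau\mathbb EA+\tfrac12\tau^2q(w)\Lambda^2. \tag{13}$$

Let $G(x)=e^x-1-x$, which is convex and increasing on $[0,\infty)$. The function $x\mapsto G(\tau(2+\ln x))$ is concave on $[1,\infty)$. Indeed, its second derivative is

$$\frac\tau{x^2}\Big(1-(1-\tau)e^{\tau(2+\ln x)}\Big),$$

and $(1-\tau)e^{2\tau}\ge(1-\tau)(1+2\tau)\ge1$. Apply Jensen's inequality first to $G$, and then to this concave function conditionally on $X(w')>0$:

$$\mathbb EG(\tau A')\le\mathbb EG\big(\tau H(X(w'))\big)\le q(w')\,G\big(\tau(2+\ln B(w'))\big)\le q(w)G(\tau\Lambda).$$

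Since $G(x)\le0.7x^2$ on $[0,1/8]$,

$$\ln\mathbb Ee^{\tau A'}\le\tau\mathbb EA'+0.7\,\tau^2q(w)\Lambda^2. \tag{14}$$

Combining (12)–(14) gives

$$\ln\mathbb Ee^{\tau(A'-A)}\le q(w)\big(-\tau\lambda+1.2\,\tau^2\Lambda^2\big)=-\frac{q(w)\lambda^2}{5\Lambda^2}.$$

As $q(w)\ge q(f)=\kappa_tf_t$, Markov's inequality proves the claim.

(a) If $\tilde f<(1-\lambda)f$, then $\bar H_t\le\mathbb EH(X((1-\lambda)f))$. Apply the claim with $w=f$ and $A'$ constant. If $\tilde f>w:=f/(1-\lambda)$, then $w<f_*$ and $\bar H_t>\mathbb EH(X(w))$. Apply the claim with $A$ constant.

(b) The two terms of $\Psi(r)$ are conditional expectations of $H$ at the prevalences $f_s\min\{r,1\}$ and $f_t\min\{1/r,1\}$. These prevalences have ratio $r/\rho$. The smaller is at most $f_t$. The larger is at least $f_t$, because one of the samples is not thinned.

If $\tilde\rho>\rho/(1-\lambda)$, then $\Psi(\rho/(1-\lambda))<0$. If $\tilde\rho<(1-\lambda)\rho$, then $\Psi((1-\lambda)\rho)\ge0$. By the claim, each event has probability at most $\delta$.

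(c) The variable $H(X(x))$ is stochastically increasing in $x$, so it suffices to consider $f_s=f_t/(1-\lambda)$. This is the claim with $A=H(X_s)$ and $A'=H(X_t)$.

(d) Put $z=\xi\sqrt{nf}\ge1$. Part (a) with $\lambda=\xi/2$ gives

$$P(|\tilde f-f|>\xi f)\le2\exp\Big(-\frac{\kappa z^2}{20\Lambda^2}\Big)\le2e^{-8z^2}.$$

Let $\Phi$ be the standard normal distribution function. Slud (1977, Theorem 2.1) shows that for $f\le1/4$ and integers $nf\le k\le n$,

$$P(\mathrm{Bin}(n,f)\ge k)\ge1-\Phi\Big(\frac{k-nf}{\sqrt{nf(1-f)}}\Big).$$

Here $f\le1/\kappa\le1/4$. Take $k=\lfloor(1+\xi)nf\rfloor+1$. Since $\xi nf\ge1$, we have $k-nf\le2\xi nf$ and $k\le3nf\le n$. The bound $1-\Phi(x)\ge x\Phi'(x)/(1+x^2)$ then gives

$$P(|\bar Y-f|>\xi f)\ge1-\Phi(3z)\ge\frac{0.1}z\,e^{-4.5z^2}\ge2e^{-8z^2}.\qquad∎$$
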